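# Forward v. Backward: Iterated Jeffrey Updates Can Be Approximated in Polynomial Time When No Outcome Is Rare, but Radicalization Is PSPACE-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Repeating Jeffrey's update on fixed evidence is the EM, or Richardson–Lucy, iteration for mixture weights. Running it in reverse is repeated prior hacking. For strictly positive classical channels and interior priors, we ask how hard it is to tell where an agent will be after $n$ steps in either direction. Going forward, a short initial run followed by a bounded number of maximum-entropy revisions reproduces any sufficiently late iterate to total variation $\varepsilon$. The bounds depend on neither $n$ nor the channel. Hence the $n$th iterate can be approximated in time polynomial in the input length, $\log n$, $1/\varepsilon$ and the reciprocal of the smallest nonzero evidence probability. Going backward, every coloring of a simplex that is computable in polynomial space appears, away from a thin grid, as an affine slice of a Bayes phase diagram of polynomial size. Deciding the Bayes phase of a prior is therefore PSPACE-hard, and so is approximating the $n$th hacked prior to within $1/4$. The hard instances use exponentially weak channels and exponentially small prior weights, yet the forward algorithm runs on them in polynomial time.

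## I. Introduction

The destination of iterated Bayesian updating is well understood. Applying Jeffrey's rule repeatedly to the same evidence is the EM iteration for mixture weights, and it converges to a maximum-likelihood estimate [1–5]. Much less is known about where the iteration stands at a given time. This matters because the iteration is often stopped early, so that the stopped iterate is itself the estimate [6]. For an ill-conditioned channel, it can keep moving for exponentially many steps.

Aw, Wang and Sidajaya [7] recently made these trajectories the object of study, in both directions of time. A backward step is *prior hacking* [8], in which an agent fixes a conclusion and then finds the prior that would justify it. They prove that, for strictly positive invertible channels and full-support evidence, repeated hacking takes almost every prior to a pure state. They call this *radicalization*, and call the priors that reach one pure state its *Bayes phase*. They also ask which arrangements of phases are possible, and study this by varying the evidence.

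Their phase diagrams suggest a further question. Given the channel, the evidence and the prior, can we say what an agent will come to believe without following them step by step?

We show that the answer depends on the direction of time. Forward trajectories can be approximated to inverse-polynomial accuracy in time polynomial in $\log n$ and the input length, provided every observed outcome has at least inverse-polynomial frequency. This covers any explicitly listed sample, however badly conditioned the strictly positive channel is. Under the same proviso, backward trajectories can carry out arbitrary polynomial-space computations, and slices of Bayes phase diagrams can display the results. Unless $\mathsf P=\mathsf{PSPACE}$, the rational agent can be fast-forwarded and the radical one cannot.

There are several related lines of work. Fast solvers for mixture weights [9, 10] aim at the maximizer, rather than at a prescribed iterate. Mirror-descent readings of EM [11, 12] give convergence rates for the likelihood. For an ill-conditioned channel, these do not locate the belief. The revision we use is the entropic proximal step [13, 14], and the idea that a few implicit steps track a dissipative flow uniformly in time comes from nonlinear semigroup theory [15, 16]. That theory needs a contractive flow, which we do not have here. Our main task is to show that EM's accumulated departure from such a flow stays small forever.

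On the hardness side, our evaluation of quantified formulas adapts Kawamura's construction for Lipschitz differential equations [17], where the vector field may be any polynomial-time function. Replicator dynamics in general matrix games can also simulate computation [18]. Prior hacking leaves much less freedom, since it always increases a strictly convex function.

Section II treats Jeffrey updating (Theorems 1 and 2). Section III treats prior hacking (Theorem 3 and Corollary 2). Section IV discusses the results, and Section V concludes. The main text gives outlines of the longer proofs, which appear in full in Appendix A.

## II. Fast-Forwarding Jeffrey's Update

Let $\varphi(y|x)>0$ be a channel between finite sets, $\Delta$ its input simplex, and $q$ an evidence distribution on its outputs. Jeffrey's update is

$$
F(\gamma)(x)=\gamma(x)R_\gamma(x),\qquad R_\gamma(x)=\sum_y\frac{q(y)\varphi(y|x)}{[\varphi\gamma](y)}. \tag{1}
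$$

It never increases $\mathcal D(\gamma)=D_{\rm KL}(q\Vert\varphi\gamma)$. In this section $\varphi$ need not be square or injective, and $q$ need not lie in its image.

For $m>0$ and an interior belief $\gamma$, define the *maximum-entropy revision*

$$
M_m(\gamma)=\arg\min_{\mu\in\Delta}\big\{m\,\mathcal D(\mu)+D_{\rm KL}(\mu\Vert\gamma)\big\}. \tag{2}
$$

This is a single convex problem, whatever the size of $m$. We write $\|\cdot\|_{\rm TV}$ for half the $\ell_1$ norm.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\varphi$ be strictly positive, let $N,K\ge1$, and let $0<\varepsilon\le1/2$. Suppose that every nonzero entry of $q$ is at least $1/N$ and every entry of the prior $\gamma_0$ is at least $e^{-K}$. Put $k=\lceil CK/\varepsilon^2\rceil^2$. Then, for all integers $m\ge a\ge(NK/\varepsilon)^C$,*

$$
\big\|F^{a+km}(\gamma_0)-M_m^k\big(F^a(\gamma_0)\big)\big\|_{\rm TV}\le\varepsilon. \tag{3}
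$$

*Proof.* In outline, a Jeffrey step adds $\log R_\gamma$ to the log-belief, while a revision adds a multiple of $R_\mu-1$. We show that the late Jeffrey trajectory has nearly constant velocity over most windows whose length is a small fraction of the elapsed time. Hypotheses that still matter later cannot have drifted far, so on them this velocity is small. The accumulated difference between $\log R$ and $R-1$ is then small as well, and a telescoping identity compares the two trajectories. See Appendix A.1. ∎

For the uniform prior on $d$ hypotheses, the number of revisions is $O(\log^2d/\varepsilon^4)$.

**Theorem 2.** *Given rational $\varphi>0$, $q$, an interior prior $\gamma_0$, an accuracy $\varepsilon\in(0,1/2]$ and an integer $n\ge0$ in binary, one can compute $F^n(\gamma_0)$ to total variation $\varepsilon$ in time polynomial in the input length, $1/\varepsilon$ and $N=1/\min\{q(y):q(y)>0\}$.*

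*Proof.* Evaluate the second term of Eq. (3). Appendix A.2 checks that polynomially many bits suffice. ∎

If $q$ is the empirical distribution of a sample, then $N$ is at most the sample size.

### A. Which Maximizer Is Reached?

When $\varphi$ is not injective, many beliefs may fit the evidence equally well. Theorem 1 implies that, after a polynomial number of steps, the choice among them is essentially made by relative entropy.

**Corollary 1.** *Under the assumptions of Theorem 1, $\lim_nF^n(\gamma_0)$ is within total variation $\varepsilon$ of the belief that minimizes $D_{\rm KL}(\,\cdot\,\Vert F^a(\gamma_0))$ among the minimizers of $\mathcal D$.*

*Proof.* Let $m\to\infty$ in Eq. (3). The limit is identified at the end of Appendix A.1. ∎

## III. The Complexity of Prior Hacking

For strictly positive $\varphi$ and full-support $q$, Sinkhorn's theorem makes $F$ a bijection of $\operatorname{int}\Delta$ [8, 19]. Prior hacking is its inverse, and the Bayes phase of a hypothesis $x$ is

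$$
\mathcal B_x=\{\gamma\in\operatorname{int}\Delta:F^{-i}(\gamma)\to\delta_x\}.
$$

We call the evidence *truthful* if $q=\varphi p$ for an interior $p$.

### A. Which Patterns Can Bayes Phases Form?

Consider beliefs $\pi$ on $v\ge2$ *visible* hypotheses. A *coloring* at resolution $r$ is a list of quantified Boolean formulas $\Psi_1,\dots,\Psi_J$. Their $vr$ free variables stand for the first $r$ binary digits of $\pi(1),\dots,\pi(v)$, and exactly one formula is true for each choice of digits. Its index is the *color* of $\pi$. The size of the coloring is $vr$ plus the length of the formulas. Any rule that assigns polynomially many colors to these digits in polynomial space can be written this way with polynomial size [20].

Call $\pi$ *resolved* if each coordinate is at distance at least $4^{-r}$ from every multiple of $2^{-r}$. The unresolved beliefs form a thin grid, which occupies at most a fraction $2v^22^{-r}$ of the visible simplex.

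**Theorem 3.** *From any coloring and any rational $\lambda_0>0$, one can compute the following rational data in polynomial time:*

- *a strictly positive, invertible channel on $d$ hypotheses, which include the visible ones and $J$ further hypotheses $x_1,\dots,x_J$;*
- *truthful evidence $q$ with every entry at least $1/(2d)$;*
- *a weight $\lambda\in(0,\lambda_0)$, a full-support distribution $\nu$ on the non-visible hypotheses, and an integer $n$ in binary.*

*For every resolved $\pi$ of color $\alpha$, these satisfy*

$$
\gamma_\pi:=(1-\lambda)\pi+\lambda\nu\in\mathcal B_{x_\alpha},\qquad F^{-n}(\gamma_\pi)(x_\alpha)>0.9. \tag{4}
$$

*Proof.* In outline, a weak channel lets the log-odds of the hypotheses interact through any chosen positive definite matrix. Giving the auxiliary hypotheses rapidly decreasing weights makes this symmetric interaction almost one-directional. The resulting cascade can integrate and multiply, which suffices to evaluate the formulas. The hypothesis $x_\alpha$ for the true formula then grows until it reinforces itself permanently. See Appendix A.3. ∎

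### B. Can Radicalization Be Predicted?

**Corollary 2.** *For rational inputs, both of the following are PSPACE-hard:*

1. *deciding whether $\gamma\in\mathcal B_x$;*
2. *approximating $F^{-n}(\gamma)$ to total variation $1/4$, with $n$ in binary.*

*This holds for strictly positive, invertible channels with truthful evidence and $N\le2d$, even under the promise that $\gamma$ radicalizes to one of two named hypotheses.*

*Proof.* Deciding a closed quantified Boolean formula $\Psi$ is PSPACE-complete [20]. Apply Theorem 3 with $v=r=2$, $\Psi_1=\Psi$ and $\Psi_2=\neg\Psi$, and take the resolved belief $\pi=(1/3,2/3)$. ∎

Since $N\le2d$, Theorem 2 approximates $F^{n}(\gamma)$ in polynomial time on these very instances. A change of sign in the construction also shows why that theorem cannot offer exponential accuracy.

**Corollary 3.** *Unless $\mathsf P=\mathsf{PSPACE}$, the dependence on $1/\varepsilon$ in Theorem 2 cannot be improved to a polynomial in $\log(1/\varepsilon)$.*

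*Proof.* See Appendix A.4. ∎

## IV. Discussion

### A. Where Does the Asymmetry Come From?

Both directions can perform a hard computation among hypotheses of tiny probability (Corollaries 2 and 3). They differ in whether the result can become visible. In our construction, each hypothesis reinforces itself under prior hacking, so a tiny lead grows into certainty. Under Jeffrey updating the same term has the opposite sign. Theorem 2 shows that this is not a weakness of one construction. Unless $\mathsf P=\mathsf{PSPACE}$, no efficiently constructible channel lets Jeffrey updating display such a result at inverse-polynomial scale while $N$ stays polynomial.

### B. What Do Visible Beliefs Tell Us?

The agents in Theorem 3 receive the same truthful evidence, and they agree exactly on every non-visible hypothesis. Those hypotheses together have probability below any chosen $\lambda_0$. Under Jeffrey updating, all of these agents approach the same state. Under prior hacking, the resolved ones divide according to whatever coloring we like. For example, a single line segment of priors can alternate between two phases exponentially many times in the size of the coloring.

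### C. How Far Do the Results Reach?

Theorem 1 holds uniformly over strictly positive channels, but its exponents have not been optimized, and we make no claim about practical speed. Corollary 2 is a worst-case statement. Its channels are exponentially close to an erasure channel, and its priors have exponentially small entries. It does not say that the phase of a typical prior is hard to find.

## V. Conclusion

Jeffrey updating and prior hacking follow the same trajectories, but predicting them poses very different problems. When no outcome is rare, an arbitrarily long run of rational updates is approximated by a short run and a few maximum-entropy revisions. Under the same condition, the reversed run can end in the answer to any polynomial-space question. It remains open whether the phase of a uniformly random prior is hard to predict, and whether iterated Petz recovery admits an analogue of Theorem 1.

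## Appendix A: Proofs

### A.1 Proof for Theorem 1

Discard the outputs with $q(y)=0$. The notation $O(\cdot)$ hides an absolute constant, and $O^*(\cdot)$ also hides a fixed power of $NK$. By taking $C$ large, we may assume that $a$ exceeds any fixed power of $2NK$.

#### Coordinates around a best fit

For functions of $y$, put $\langle f,f'\rangle=\sum_yq(y)f(y)f'(y)$, with norm $\|\cdot\|$. Then $\|f\|_\infty\le\sqrt N\|f\|$. A dot denotes the ordinary inner product of functions of $x$. Let $\psi(z)=z-\log(1+z)\ge0$. For $|z|\le1/2$ we have $z^2/3\le\psi(z)\le z^2$.

Fix a minimizer $p$ of $\mathcal D$. Its optimality conditions say that $c:=1-R_p$ takes values in $[0,1)$ and vanishes on $\operatorname{supp}p$. For $\nu\in\Delta$, define

$$
E(\nu)=\mathcal D(\nu)-\mathcal D(p),\qquad b_\nu=\frac{\varphi\nu}{\varphi p}-1,\qquad\beta_\nu=1-\frac{\varphi p}{\varphi\nu}.
$$

Also define

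$$
(Af)(x)=\sum_y\frac{q(y)\varphi(y|x)}{[\varphi p](y)}f(y).
$$

For each $x$, the number $(Af)(x)/(1-c(x))$ is a weighted average of $f$. Direct substitution gives

$$
\begin{gathered}
R_\nu=1-c-A\beta_\nu,\qquad\nu\cdot Af=\langle1+b_\nu,f\rangle,\\
\nu\cdot c=-\langle b_\nu,1\rangle,\qquad E(\nu)=\nu\cdot c+\langle\psi(b_\nu),1\rangle.
\end{gathered}\tag{A1}
$$

In particular, $\nu\cdot c\le E(\nu)$ and $1+b_\nu\le N$.

Suppose $E(\nu)\le1/(100N)$. Then $\psi(b_\nu)\le1/100$ pointwise. Using $b_\nu-\beta_\nu=b_\nu\beta_\nu$, we obtain

$$
\begin{gathered}
\|b_\nu\|_\infty\le\tfrac16,\qquad\|\beta_\nu\|_\infty\le\tfrac15,\\
\|b_\nu\|^2,\ \|\beta_\nu\|^2\le5E(\nu),\qquad\|b_\nu-\beta_\nu\|=O^*(E(\nu)).
\end{gathered}\tag{A2}
$$

Let $\gamma_s=F^s(\gamma_0)$, and write $E_s,b_s,\beta_s,R_s$ for the corresponding quantities. We use two classical inequalities [3, 4]:

$$
\begin{aligned}
D_{\rm KL}(\gamma_{s+1}\Vert\gamma_s)&\le E_s-E_{s+1},\\
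E_s&\le D_{\rm KL}(p\Vert\gamma_s)-D_{\rm KL}(p\Vert\gamma_{s+1}).
\end{aligned}\tag{A3}
$$

Both follow from Jensen's inequality. For the first, $[\varphi\gamma_{s+1}/\varphi\gamma_s](y)$ is the posterior average of $R_s$ given $y$. For the second, $\log R_s\ge A\log(\varphi p/\varphi\gamma_s)$ on $\operatorname{supp}p$.

Since $D_{\rm KL}(p\Vert\gamma_0)\le K$, these inequalities, with Pinsker and Cauchy–Schwarz, give

$$
\sum_sE_s\le K,\qquad E_s\le\frac K{s+1},\qquad\|\gamma_t-\gamma_s\|_{\rm TV}^2\le\frac{(t-s)E_s}2\quad(t\ge s).\tag{A4}
$$

Thus Eq. (A2) applies to $\gamma_s$ for all $s\ge s_0:=\lceil100NK\rceil$.

#### The late velocity changes slowly

**Lemma 1.** *Let $0<\theta\le1/(36N^2K)$ and $s_0\le i<i'\le(1+\theta)i$. Then*

$$
\sum_{s=i}^{i'-1}\|\beta_s-\beta_i\|^2=O\big((i'-i)(E_i-E_{i'})\big).
$$

*Proof.* Put $\Gamma=E_i-E_{i'}$. For $i<s<i'$, define

$$
\delta_s=\frac{\varphi\gamma_i}{\varphi\gamma_s}-1,\qquad z_s=\frac{R_s}{R_i}-1.
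$$

Each $z_s(x)$ is a weighted average of $\delta_s$, so $|z_s|\le\|\delta_s\|_\infty\le1/2$. We have $\gamma_{i+1}\cdot\log R_i=D_{\rm KL}(\gamma_{i+1}\Vert\gamma_i)\ge0$, while $\sum_{i<s<i'}\gamma_{i+1}\cdot\log R_s=-D_{\rm KL}(\gamma_{i+1}\Vert\gamma_{i'})\le0$. Therefore

$$
\sum_{i<s<i'}\gamma_{i+1}\cdot(z_s-z_s^2)\le\sum_{i<s<i'}\gamma_{i+1}\cdot\log(1+z_s)\le0.\tag{A5}
$$

The linear term satisfies

$$
\gamma_{i+1}\cdot z_s=\langle\delta_s,1\rangle=E_s-E_i+\langle\psi(\delta_s),1\rangle\ge\tfrac13\|\delta_s\|^2-\Gamma.
$$

For the quadratic term, note that positive numbers $X,Y$ with $|X^2Y^2-1|\le1/2$ obey

$$
|X^2Y^2-1|\le3|XY-1|\le9\max(|X-1|,|Y-1|).
$$

Taking $X=R_s^{1/2}$ and $Y=R_i^{-1/2}$ gives, pointwise,

$$
\min(\gamma_{i+1},\gamma_s)\,z_s^2\le81\Big[(\sqrt{\gamma_{s+1}}-\sqrt{\gamma_s})^2+(\sqrt{\gamma_{i+1}}-\sqrt{\gamma_i})^2\Big].
$$

Now $\sum_x(\sqrt\mu-\sqrt\nu)^2\le D_{\rm KL}(\mu\Vert\nu)$ for all beliefs $\mu,\nu$. By Eq. (A3), the right side therefore sums to at most $162\Gamma$.

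The rest of $\gamma_{i+1}$ has mass $\|\gamma_{i+1}-\gamma_s\|_{\rm TV}\le\sqrt{\theta K}\le1/(6N)$, and $z_s^2\le N\|\delta_s\|^2$. Hence

$$
\gamma_{i+1}\cdot z_s^2\le162\Gamma+\tfrac16\|\delta_s\|^2.
$$

Substituting into Eq. (A5) yields $\sum_s\|\delta_s\|^2\le978(i'-i)\Gamma$. Finally, $\beta_i-\beta_s=(1-\beta_i)\delta_s$. ∎

#### Second-order effects stay small forever

Put $g_s=A\beta_s$, so that $R_s-1=-c-g_s$.

**Lemma 2.** *If $t\ge a$ and $E(\nu)\le2K/t$, then*

$$
\sum_{s=a}^{t-1}\nu\cdot g_s^2=O^*(a^{-1/4}).
$$

*Proof.* For $s_0\le r\le t$, let $U_r=\sum_{s=s_0}^{r-1}g_s$. We first show that

$$
\nu\cdot|U_r|=O^*(1).\tag{A6}
$$

The ratio $R_s/(1-c)$ is an average of $1/(1+b_s)$, so it is always at least $1/N$. For $s\ge s_0$, Eq. (A2) gives the better bound

$$
\log\frac{R_s}{1-c}\ge-\frac{g_s}{1-c}-5NE_s.
$$

Summing, we find that pointwise

$$
K\ge\log\frac{\gamma_r}{\gamma_0}\ge r\log(1-c)-s_0\log N-\frac{U_r}{1-c}-5NK.
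$$

Multiply by $1-c$ and use $-(1-c)\log(1-c)\le c$. This gives $-U_r\le rc+O^*(1)$. Since $r\,\nu\cdot c\le2K$, the negative part of $U_r$ has $\nu$-average $O^*(1)$.

Next, $\langle\beta_s,1\rangle\le\langle b_s,1\rangle\le0$. By Eqs. (A1), (A2) and (A4),

$$
\nu\cdot U_r\le\|b_\nu\|\sum_{s=s_0}^{r-1}\|\beta_s\|\le\sqrt{10K/t}\,\sqrt{5Kt}=O(K).
$$

These two bounds prove Eq. (A6).

Now take $\theta=a^{-1/4}$. Split $[a,t)$ into consecutive windows $[i,i')$ with $i'=\min(t,i+\lfloor\theta i\rfloor)$. On each window, use $g_s^2\le2g_ig_s+(g_s-g_i)^2$. Eq. (A6) and Lemma 1 give

$$
\begin{aligned}
\sum_{s=i}^{i'-1}\nu\cdot g_s^2&\le2\|\beta_i\|_\infty\,\nu\cdot|U_{i'}-U_i|+N\sum_{s=i}^{i'-1}\|\beta_s-\beta_i\|^2\\
&=O^*\big(i^{-1/2}+\theta i(E_i-E_{i'})\big).
\end{aligned}
$$

Successive left endpoints grow by a factor of at least $1+\theta/2$. The first terms therefore sum to $O^*(a^{-1/2}/\theta)$. The second terms sum to $O^*(\theta)$, because $\sum_ss(E_s-E_{s+1})\le\sum_sE_s\le K$. ∎

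#### The revisions obey the same bounds

Let $\mu_0=\gamma_a$ and $\mu_j=M_m(\mu_{j-1})$. The minimizer in Eq. (2) is unique and interior. Its optimality condition is

$$
\log\frac{\mu_j}{\mu_{j-1}}=m(R_{\mu_j}-1)+D_{\rm KL}(\mu_j\Vert\mu_{j-1}),\tag{A7}
$$

where the constant is found by averaging against $\mu_j$. Averaging against $p$ instead, and using $p\cdot(R_\mu-1)\ge E(\mu)$, gives

$$
mE(\mu_j)\le D_{\rm KL}(p\Vert\mu_{j-1})-D_{\rm KL}(p\Vert\mu_j).
$$

Minimality also gives $D_{\rm KL}(\mu_j\Vert\mu_{j-1})\le m(E(\mu_{j-1})-E(\mu_j))$. As in Eq. (A4), for $1\le j\le k$,

$$
m\sum_{i\ge1}E(\mu_i)\le K,\qquad E(\mu_j)\le\frac K{jm},\qquad\|\mu_k-\mu_j\|_{\rm TV}^2\le\frac{(k-j)K}{2j}.\tag{A8}
$$

#### Comparing the trajectories

Put $n=a+km$. To each $t\in[a,n)$ associate the index $j$ with $a+(j-1)m\le t<a+jm$. Write $\gamma'_t=\mu_j$, with corresponding quantities $E'_t,b'_t,\beta'_t$. Then $\sum_tE'_t\le K$. Since $m\ge a$, we also have $E'_t\le2K/t$, so Eq. (A2) and Lemma 2 apply to $\gamma'_t$.

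Define

$$
Z_t=\sum_{s=a}^{t-1}(\beta_s-\beta'_s),\qquad e_t=\sum_{s=a}^{t-1}\psi(R_s-1)\ge0,\qquad H_t=\log\frac{\gamma_t}{\gamma'_t}+e_t.
$$

Eqs. (1), (A1) and (A7) give the exact identity

$$
H_t=-AZ_t+(a+jm-t)(c+A\beta'_t)-\sum_{i=1}^jD_{\rm KL}(\mu_i\Vert\mu_{i-1}).\tag{A9}
$$

By Eqs. (A2), (A4) and (A8), both $\|Z_t\|$ and $m\|\beta'_t\|$ are $O(\sqrt{Kn})$. Consequently

$$
H_t\le mc+O^*(\sqrt n).\tag{A10}
$$

We now bound $(\gamma_t-\gamma'_t)\cdot H_t$ from both sides. From Eq. (A9),

$$
(\gamma_t-\gamma'_t)\cdot H_t\le-\langle b_t-b'_t,Z_t\rangle+O\big(m(E_t+E'_t)\big).
$$

Replacing $b_t-b'_t$ by $\beta_t-\beta'_t$ costs $O^*(\sqrt n\,(E_t+E'_t))$. After this replacement the sum telescopes:

$$
-\sum_t\langle\beta_t-\beta'_t,Z_t\rangle=\tfrac12\sum_t\|\beta_t-\beta'_t\|^2-\tfrac12\|Z_n\|^2\le10K.
$$

Hence

$$
\sum_{t=a}^{n-1}(\gamma_t-\gamma'_t)\cdot H_t\le O(mK)+O^*(\sqrt n).\tag{A11}
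$$

For the lower bound, divide the hypotheses into three sets.

1. Where $\gamma_t\ge\gamma'_t$, we have $H_t\ge(\gamma_t-\gamma'_t)/\gamma_t$. By Cauchy–Schwarz, this set contributes at least $\|\gamma_t-\gamma'_t\|_{\rm TV}^2$.
2. Where $\gamma_t<\gamma'_t$ and $c\le n^{-1/4}$, we have $H_t\le e_t\le2tc^2+2\sum_{s=a}^{t-1}g_s^2$. By $t\,\gamma'_t\cdot c\le2K$ and Lemma 2, this set contributes at least $-O^*(a^{-1/4})$.
3. The remaining set has $\gamma'_t$-mass at most $n^{1/4}E'_t$. By Eq. (A10), it contributes at least $-(m+O^*(n^{3/4}))E'_t$.

Summing over $t$ and using Eq. (A11), we conclude that

$$
\sum_{t=a}^{n-1}\|\gamma_t-\gamma'_t\|_{\rm TV}^2\le O(mK)+n\,O^*(a^{-1/4}).
$$

#### Concluding the proof

Write $k=l^2$, where $l=\lceil CK/\varepsilon^2\rceil\ge2$. Since $n\le2l^2m$, some $t$ among the last $lm$ times satisfies

$$
\|\gamma_t-\gamma'_t\|_{\rm TV}^2\le O(K/l)+l\,O^*(a^{-1/4}).
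$$

For that $t$, Eqs. (A4) and (A8) bound both $\|\gamma_n-\gamma_t\|_{\rm TV}^2$ and $\|\mu_k-\gamma'_t\|_{\rm TV}^2$ by $K/l$. Therefore

$$
\|\gamma_n-\mu_k\|_{\rm TV}^2\le O(K/l)+l\,O^*(a^{-1/4}).
$$

This is at most $\varepsilon^2$ when $C$ is a sufficiently large absolute constant. ∎

#### The limit in Corollary 1

By Eq. (A4), every accumulation point of $(\gamma_s)$ minimizes $\mathcal D$. Taking such a point as $p$ in Eq. (A3) shows that $(\gamma_s)$ converges.

Let $p^*$ be the belief named in the corollary. Every minimizer $p'$ of $\mathcal D$ has $b_{p'}=0$ and $p'\cdot c=0$. By Eqs. (A1) and (A7), the quantity $p'\cdot\log(\mu_k/\gamma_a)$ is then the same for all such $p'$. Thus $p^*$ also minimizes $D_{\rm KL}(p'\Vert\mu_k)$ among them.

As $m\to\infty$, any accumulation point $\mu_\infty$ of $\mu_k$ minimizes $\mathcal D$, by Eq. (A8). Along the corresponding subsequence,

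$$
D_{\rm KL}(p^*\Vert\mu_k)\le D_{\rm KL}(\mu_\infty\Vert\mu_k)\to0.
$$

So $\mu_k\to p^*$, and Eq. (3) gives the claim. ∎

### A.2 Proof for Theorem 2

We may take $K$ to be an integer bounded by the input length. Apply Theorem 1 with accuracy $\varepsilon/2$, and let $a_0$ be its lower bound on $a$, rounded up.

If $n<(k+1)(a_0+k)$, iterate $F$ directly. Otherwise choose $a\in[a_0,a_0+k)$ so that $k$ divides $n-a$. Then $m=(n-a)/k\ge a$, and we compute $M_m^k(F^a(\gamma_0))$. Either way there are polynomially many steps.

Store each belief as a vector $u$ of unnormalized log-weights. A Jeffrey step sends $u$ to $u+\log R$, which is $3$-Lipschitz in the sup norm. By Eq. (A7), a revision sends $u$ to $u+m\varphi^{\mathsf T}\omega$, where $\omega=q/\varphi\mu$ and $\mu$ is the revised belief. This $\omega$ is the stationary point of the convex function

$$
\omega\mapsto\frac1m\log\sum_x\exp\big(u(x)+m[\varphi^{\mathsf T}\omega](x)\big)-\sum_yq(y)\log\omega(y),
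$$

where outputs with $q(y)=0$ are again discarded.

The entries of $\omega$ lie in $[1/N,1/\varphi_{\min}]$, where $\varphi_{\min}$ is the smallest channel entry. On this box the function is strongly convex with modulus $\varphi_{\min}^2/N$. It can be evaluated to any number of bits in polynomial time by first subtracting the largest exponent. The ellipsoid method [21] therefore finds $\omega$ to $P$ bits in time polynomial in $P$ and the length of the data.

An error $\eta$ in $u$ changes each coordinate of the gradient by $O(\eta)$. By strong convexity, it changes the revised log-weights by at most $2^{\mathrm{poly}}\eta$, where the polynomial is in the input length. Each step thus loses only polynomially many bits, so a polynomial working precision suffices. ∎

### A.3 Proof for Theorem 3

Auxiliary notation starts afresh here. Call a number *moderate* if it is at most $2^{\mathrm{poly}}$ in absolute value, where the polynomial is in the size of the coloring. All moderate bounds below come from explicit recursions and can be computed in polynomial time.

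We evaluate the formulas by a program of integrals, convert that program to a cascade of exponentials, and then realize the cascade by prior hacking.

#### Evaluating the formulas by integration

A *program* is a list of functions on an interval $[0,T]$. It begins with the constants $1,\pi(1),\dots,\pi(v)$. Each later entry is one of the following:

- a linear combination of earlier entries, with dyadic coefficients;
- the absolute value of an earlier entry;
- the integral $(\int f)(t)=\int_0^tf$ of an earlier entry $f$.

Programs can form $t$, maxima, minima and $\operatorname{clip}(z)=\min(1,\max(0,z))$. They can therefore evaluate Boolean circuits, using signals that always lie in $[0,1]$.

**Lemma 3.** *One can construct in polynomial time a program, with $T$ a power of two, that has entries $o_1,\dots,o_J\ge0$ with the following property. If $\pi$ is resolved and has color $\alpha$, then $\int_0^To_\alpha=1$ and all other $o_j$ vanish identically.*

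*Proof.* To read the digits of $\pi(i)$, start with $z=\pi(i)$. For $j=1,\dots,r$, form $b=\operatorname{clip}(4^r(z-2^{-j}))$ and replace $z$ by $z-2^{-j}b$. This is exact when $\pi$ is resolved.

Put all the formulas in prenex form with a common number $\ell$ of quantifiers. Let $T=8^\ell$, and divide $[0,T]$ into unit *cells*. Starting from $z=t$, the folds $z\mapsto\min(z,2^j-z)$ for $j=3\ell,\dots,0$ produce $\operatorname{dist}(t,\mathbb Z)$. The function

$$
\chi(t)=16\max\big(\operatorname{dist}(t,\mathbb Z)-\tfrac14,\,0\big)
$$

is at most $4$ and has integral $1$ on each cell.

On the support of $\chi$, digit extraction with $\operatorname{clip}(4(z-2^j))$ reads the binary digits of $\lfloor t\rfloor$ exactly. Group them into octal digits $e_\ell\dots e_1$. For a Boolean signal $B$, put $[B]=\min(\chi,4B)$. Its integral over a cell is the truth value of $B$ in that cell.

Consider one formula $Q_\ell a_\ell\dots Q_1a_1\,\Theta$. In each cell, set $a_i=1$ exactly when $e_i\in\{1,4\}$. An *$i$-block* consists of the $8^i$ cells that share $e_\ell,\dots,e_{i+1}$. We construct signals $B_i$ such that, in each $i$-block, the number of cells where $B_i$ is true equals the truth value of $Q_ia_i\dots Q_1a_1\Theta$.

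Start with $B_0=\Theta$. As in [17], we add partial results, read their sum, and subtract them again:

$$
S_i=\int\Big(\big[B_{i-1}\wedge e_i\in\{0,1\}\big]-\big[B_{i-1}\wedge e_i\in\{3,4\}\big]\Big).
$$

By induction, $S_i$ vanishes at the ends of every $i$-block. While $e_i=2$, it equals the number of values of $a_i$ that satisfy the inner formula.

Let $B_i$ be the conjunction of two signals. The first is "$e_i=2$ and $e_{i-1}=\dots=e_1=0$". The second is $\operatorname{clip}(S_i)$ if $Q_i=\exists$, and $\operatorname{clip}(S_i-1)$ if $Q_i=\forall$. This $B_i$ has the required property. The output for the formula is $[B_\ell]$. ∎

#### From programs to cascades

A *cascade* is a list of functions on $[0,T]$ of the form

$$
\xi_x=\pi(x)\quad(1\le x\le v),\qquad\xi_x=\exp\int\sum_{j<x}c_{xj}\xi_j\quad(x>v),\tag{A12}
$$

with rational coefficients that do not depend on $\pi$. Set $c_{xj}=0$ for $x\le v$. The constant $1$ is available as $\xi_1+\dots+\xi_v$.

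**Lemma 4.** *One can construct in polynomial time a cascade, and linear combinations $\hat o_1,\dots,\hat o_J$ of its members, such that for every $\pi$ all $\xi_x\le2$ and $\int_0^T|\hat o_j-o_j|\le1/20$.*

*Proof.* We rewrite the program of Lemma 3 three times.

*First, replace absolute values by products.* Let $g_m$ be the $m$th iterate of $g(z)=(3z-z^3)/2$, which is an odd increasing map of $[-1,1]$ onto itself. We have $g(z)\ge11z/8$ on $[0,1/2]$, and $1-g(z)\le\frac34(1-z)$ on $[1/2,1]$. So for some $m=O(\log(1/\eta))$, the function $g_m$ is within $\eta$ of $\operatorname{sign}z$ whenever $\eta\le|z|\le1$.

The triangle inequality gives a moderate bound $B$, a power of two, for all entries of the program. This bound survives if the inputs are replaced by functions with values in $[0,1]$, and $|z|$ by a function of no greater magnitude. Make the replacements

$$
|z|\ \to\ z\,g_m(z/B),\qquad\pi(i)\ \to\ \pi(i)\,g_m(t/T)^\rho,
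$$

where $\rho$ is a power of two chosen below. Compute the new input as the product

$$
\pi(i)(t/T)^\rho\cdot\Big(\prod_{j=0}^{m-1}\frac{3-g_j(t/T)^2}2\Big)^{\rho}.
$$

The first factor comes from $\rho$ integrations of $\pi(i)$ and a rescaling. The second comes from repeated squaring.

If the original program has $S$ entries, the new one uses $O(Sm+\log\rho)$ multiplications. We can therefore choose $\rho=O(Sm)$ larger than their number.

Each replacement introduces an $L^1$ error of at most $T(B+\rho+1)\eta$. The three original operations have moderate Lipschitz constants in $L^1[0,T]$. Hence a choice $\eta=2^{-\mathrm{poly}}$ keeps the total error below $1/40$.

All entries of the new program are polynomials in $t$ with moderate values. Every factor in a multiplication depends on $\pi$ only through the functions $\pi(i)t^\rho$. Its derivatives at $t=0$ of order below $\rho$ are thus independent of $\pi$.

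*Second, arrange to multiply only integrals.* Carry along the derivatives of each entry, initially up to order $\rho$. This is immediate for constants, linear combinations and integrals. For a product, use Leibniz's rule and substitute, for each derivative of each factor,

$$
f^{(i)}=f^{(i)}(0)+\int f^{(i+1)}.
$$

Each multiplication uses up at most one order of derivative, so order zero is still available at the end. The constants $f^{(i)}(0)$ that occur have $i<\rho$ and do not depend on $\pi$. The result has polynomial size and uses only linear combinations, integrals, and products of two integrals.

Its values remain moderate. Indeed, suppose that the entries so far satisfy $|f^{(i)}|\le\Lambda^i$ for $1\le i\le\rho$. By Leibniz's rule and the moderate bound on their values, the next entry does too, once $\Lambda$ is multiplied by a moderate factor.

It follows that all errors are amplified only moderately in the sup norm. The constants $f^{(i)}(0)$ can therefore be computed by the same recursions in rounded arithmetic, and replaced by dyadic approximations of polynomial length.

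*Third, replace integrals by exponentials.* For a small dyadic $\zeta>0$, replace $\int f$ by

$$
I_\zeta f=\frac{e^{\zeta\int f}-1}\zeta.
$$

If $f$ and $f'$ are linear combinations of cascade members, then so is $I_\zeta f$ after adding one member. So is the product

$$
(I_\zeta f)(I_\zeta f')=\zeta^{-2}\Big(e^{\zeta\int(f+f')}-e^{\zeta\int f}-e^{\zeta\int f'}+1\Big),
$$

after adding at most three.

On moderately bounded inputs, each new operation differs from the old one by $\zeta$ times a moderate number. The old operations have moderate Lipschitz constants that do not involve $\zeta$. By induction along the list, a choice $\zeta=2^{-\mathrm{poly}}$ keeps every new member in $[1/2,2]$. It also keeps the output error from the last two rewritings below $1/(40T)$ in the sup norm. ∎

#### Weak channels realize any positive definite interaction

Label the hypotheses $0,\dots,d-1$, and write $u_x(\gamma)=\log(\gamma(x)/\gamma(0))$. Matrices below are indexed by $1,\dots,d-1$ and act on those coordinates.

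**Lemma 5.** *Given a rational symmetric positive definite matrix $G$, a rational interior $p$ and a rational $\eta\in(0,1)$, one can compute in polynomial time a strictly positive, invertible channel $\varphi$ and a number $h\in(0,\eta]$ with $1/h$ an integer, such that the following holds. The evidence $q=\varphi p$ has all entries at least $1/(2d)$, and for all interior $\gamma$ and all $x\ge1$,*

$$
\Big|u_x(F^{\mp1}(\gamma))-u_x(\gamma)\mp h\,[G(\gamma-p)]_x\Big|\le h\eta.\tag{A13}
$$

*Proof.* Give $\mathbb R^d$ the inner product $\langle f,f'\rangle=d^{-1}\sum_yf(y)f'(y)$. By rounding a Cholesky factorization, find a rational basis $f_1,\dots,f_{d-1}$ of the sum-zero subspace whose Gram matrix is entrywise within $\eta/10$ of $G$. Put $f_0=0$ and $f_\gamma=\sum_x\gamma(x)f_x$. Let $W\ge1$ bound all entries of these vectors.

For $\tau\le1/(2W)$ the reciprocal of an integer, define

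$$
\varphi(y|x)=\frac{1+\tau f_x(y)}d.
$$

The columns are affinely independent probability vectors with entries at least $1/(2d)$. This gives invertibility and the bound on $q$.

With $z=(f_p-f_\gamma)/(1+\tau f_\gamma)$, Eq. (1) becomes

$$
R_\gamma(x)=1+\tau\langle1,z\rangle+\tau^2\langle f_x,z\rangle.
$$

For small $\tau$, it follows that

$$
\log\frac{R_\gamma(x)}{R_\gamma(0)}=-\tau^2\big(\langle f_x,f_\gamma-f_p\rangle+O(\tau W^3)\big).
$$

Taking $h=\tau^2$ proves the claim for $F$. For $F^{-1}$, apply the same formula at $F^{-1}(\gamma)$. That belief is within $O(hW^2)$ of $\gamma$ in $\ell_1$, so replacing it by $\gamma$ inside the bracket costs $O(hW^4)$. It suffices to take $\tau$ a small constant multiple of $\eta/W^3$. ∎

#### Embedding the cascade

Let $\kappa=2^{-L}$, where $L$ will be a sufficiently large integer of polynomial size. Append to the cascade of Lemma 4 one *verdict* for each color:

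$$
\xi_{x_j}=\exp\Big(2L\int\hat o_j\Big).
$$

No member depends on a verdict. Number all the members $1,\dots,d-1$, and add a hypothesis $0$.

From now on, $M$ denotes moderate numbers that do not depend on $L$ and may change from line to line. In particular, $|c_{xj}|\le ML$. By our freedom in $L$, quantities such as $ML^2\kappa$ and $M\kappa^{1/2}$ are as small as we wish.

Give the visible hypotheses weight $w_x=1$, and put $w_x=\kappa^{4(x-v)}$ for $x>v$. Define

$$
G_{xx}=\frac\kappa{w_x},\qquad G_{xj}=G_{jx}=\frac{c_{xj}}{w_j}\quad(j<x).\tag{A14}
$$

The matrix with entries $\sqrt{w_xw_j}\,G_{xj}$ has diagonal $\kappa$, and its off-diagonal entries have size at most $ML\kappa^2$. It is strictly diagonally dominant, so $G$ is positive definite.

Let $p(x)=\kappa w_x$ for $x\ge1$, with the remaining mass on hypothesis $0$. Then $|[Gp]_x|\le ML\kappa$. Apply Lemma 5 with $\eta=\kappa^2$.

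Finally, let $\gamma_\pi$ be the normalization of

$$
(\kappa,\ \pi(1),\dots,\pi(v),\ w_{v+1},\dots,w_{d-1}).
$$

This has the form $(1-\lambda)\pi+\lambda\nu$, where $\lambda$ and $\nu$ do not depend on $\pi$ and $\lambda\le2\kappa<\lambda_0$.

#### Prior hacking follows the cascade

Fix a resolved $\pi$ of color $\alpha$, and write $x_*=x_\alpha$. Along the hacking trajectory of $\gamma_\pi$, use the coordinates

$$
\hat\xi_x=\frac{\kappa\,\gamma(x)}{w_x\gamma(0)},\qquad Z=\kappa+\sum_{x\ge1}w_x\hat\xi_x,\qquad\gamma(x)=\frac{w_x\hat\xi_x}Z.
$$

Initially $\hat\xi_x=\xi_x(0)$. By Eq. (A13), one hacking step adds the following to $\log\hat\xi_x$, up to an error of at most $hML\kappa$:

$$
\frac hZ\Big(\sum_{j<x}c_{xj}\hat\xi_j+\kappa\hat\xi_x+\sum_{j>x}c_{jx}\frac{w_j}{w_x}\hat\xi_j\Big).\tag{A15}
$$

Run the trajectory until $\hat\xi_{x_*}\ge\kappa^{-2}$ or until step $T/h$, whichever comes first. We claim that, up to and including that step,

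$$
Z\ge\tfrac12,\qquad\hat\xi_x\le3\ \text{ for non-verdicts},\qquad\hat\xi_{x_j}\le\kappa^{-1/2}\ \text{ for }j\ne\alpha.\tag{A16}
$$

Suppose that this holds before step $i$. Every nonzero term in the last sum of Eq. (A15) has $w_j/w_x\le\kappa^4$, so that sum is at most $ML\kappa^2$ in size. For non-verdicts, the middle term is at most $3\kappa$. The visible $\log\hat\xi_x$ therefore move by at most $ML\kappa$ in total. This gives $|Z-1|\le ML\kappa$ before step $i$, and $Z\ge1/2$ at step $i$.

For a non-verdict $x$, let $\epsilon_x$ be the largest discrepancy between $\log\hat\xi_x$ at step $i'$ and $\log\xi_x(i'h)$, over $i'\le i$. Compare Eq. (A15) with a Riemann sum for Eq. (A12). Since $h\le\kappa^2$,

$$
\epsilon_x\le M\Big(\sum_{j<x}\epsilon_j+L\kappa\Big).
$$

This recursion is triangular and has polynomial depth, so $\epsilon_x\le ML\kappa$. As $\xi_x\le2$, the second bound in Eq. (A16) holds at step $i$.

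For the verdicts, we now obtain

$$
\Big|\log\hat\xi_{x_j}-2L\int_0^{ih}\hat o_j-\sigma_j\Big|\le ML^2\kappa,
$$

where $\sigma_j\ge0$ is the accumulated middle term of Eq. (A15). If $j\ne\alpha$, then $\sigma_j\le2T\kappa^{1/2}$. Lemmas 3 and 4 give

$$
\log\hat\xi_{x_j}\le L/10+1<\tfrac12L\log2.
$$

This completes the induction.

If the run lasts until step $T/h$, then $\log\hat\xi_{x_*}\ge1.9L-1>2L\log2$. In every case, therefore, $\hat\xi_{x_*}$ reaches $\kappa^{-2}$ by step $T/h$. When it first does so, Eq. (A15) and $h\le\kappa^2$ give $\hat\xi_{x_*}\le2\kappa^{-2}$, and hence $Z\le2$.

#### The correct verdict wins permanently

At that step, put $s=G_{x_*x_*}\gamma(x_*)=\kappa\hat\xi_{x_*}/Z$. By Eqs. (A14) and (A16), every other product $|G_{xj}|\gamma(j)$ is at most $ML$. For large $L$ we thus have

$$
s\ge\frac1{2\kappa},\qquad|G_{xj}|\gamma(j)\le\frac s{10d}\quad\text{for all }(x,j)\ne(x_*,x_*).\tag{A17}
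$$

Whenever Eq. (A17) holds, $|[Gp]_x|+\eta\le s/10$. By Eq. (A13), the next hacking step then raises $u_{x_*}$ by at least $0.8hs$. It raises every other $u_x$, including $u_0=0$, by at most $0.2hs$.

Every ratio $\gamma(x)/\gamma(x_*)$ with $x\ne x_*$ is therefore multiplied by at most $e^{-h}$, and $\gamma(x_*)$ increases. Both changes preserve Eq. (A17). So this continues forever, and $\gamma_\pi\in\mathcal B_{x_*}$.

On entry into this regime, all the ratios are at most $\kappa^{-4d}$. After

$$
n=(T+4dL+d+2)/h
$$

steps in total, their sum is at most $de^{-d-2}<0.1$. This proves Eq. (4). ∎

### A.4 Proof for Corollary 3

Use the coloring and the belief $\pi$ from the proof of Corollary 2, and make two changes to the construction in Appendix A.3. Define the verdicts as $\exp\int\hat o_j$, without the factor $2L$. Reverse the signs of the off-diagonal entries in Eq. (A14), which leaves $G$ positive definite.

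By Eq. (A13), a *Jeffrey* step now adds the expression (A15) to $\log\hat\xi_x$, with the sign of its middle term reversed. All cascade members, including the verdicts, are at most $e^{1.05}<2.9$. The triangular error estimate above therefore applies to all of them up to step $n=T/h$.

Consequently, $F^n(\gamma_\pi)(x_1)/w_{x_1}$ exceeds $2.5$ if $\Psi$ is true, and is below $1.1$ otherwise. Accuracy $\varepsilon=w_{x_1}/2$ decides $\Psi$, while $\log(1/\varepsilon)$ and $N\le2d$ are both polynomial. ∎
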